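# Shortening Confidence Belts

Claude

*Autonomous unpublished manuscript*

## Abstract

Roe and Woodroofe proposed shortest credible intervals, under a uniform prior, for a non-negative signal. We ask how much shorter, on average, a $1-\epsilon$ confidence procedure can be, even one tailored to the true signal. Let $\Lambda=\ln(1/\epsilon)$, and suppose that the background is known. For a Poisson count, the largest possible fractional saving is $(2+o(1))/\Lambda$ as $\epsilon\to0$. If the events carry marks that help to separate signal from background, it is
$$\frac{\ln\Lambda-\ln\ln\Lambda+\ln\ln\ln\Lambda+O(1)}{2\Lambda}.$$
The supremum is over all backgrounds, mark distributions and true signals. We also prove a bound that is sharp at every level. In any marked experiment with no signal, no confidence procedure has expected length below $1-(1-\epsilon)/\Lambda$ times that of the likelihood-ratio $CL_s$ set with randomized ties.

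## I. Introduction

Roe and Woodroofe [1] set intervals for a signal $\theta\ge0$ in three problems: a measurement with normal error, a Poisson count with background, and a Poisson process whose events carry additional measurements, or marks. Their intervals are the shortest with given posterior probability. They closed by noting that this criterion differs from that of most powerful tests. They also suggested that the agreement between the uniform prior and the $CL_s$ method for a single count is more than an accident.

These remarks raise two questions. How much expected length could be saved by using most powerful tests instead? And what becomes of the agreement with $CL_s$ when there are marks? The second case is the usual one in searches, which combine channels or use unbinned likelihoods.

Sections II and III review the intervals and the benchmark against which we measure them. Sections IV and V state the results, which are proved in the Appendix.

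## II. The Roe-Woodroofe Intervals

In the *continuous example* one observes $x=\theta+\Delta$, where $\Delta$ is standard normal. In the *Poisson example* one observes a count $n$ with mean $b+\theta$. In a *marked experiment* one observes a Poisson process $x_1,\dots,x_n$ with intensity $bh(x)+\theta g(x)$. The background mean $b\ge0$ and the probability densities $g,h$ are known, and the likelihood is proportional to
$$L(\theta)=e^{-\theta}\prod_{i=1}^n[bh(x_i)+\theta g(x_i)].\tag{1}$$
The marks may be discrete, so multichannel counting experiments are included.

In each problem, $I=[\ell,u]$ denotes the shortest interval with posterior probability $1-\epsilon$ under the uniform prior on $[0,\infty)$. For a single count it is also the interval of Kraft, Burrows and Nousek [2].

Later theory has concentrated on coverage, which can fall below $1-\epsilon$. In the continuous example, Marchand et al. [3] improved the lower bound $(1-\epsilon)/(1+\epsilon)$ of [1] to $1-3\epsilon/2$ for $\epsilon<1/3$. Marchand and Strawderman [4] treated more general models with a pivot.

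The $CL_s$ method is due to Zech, Junk and Read [5]. Busato [6] showed that its single-channel agreement with the uniform prior extends to an uncertain background.

## III. The Ghosh-Pratt Bound

A *confidence procedure* is a jointly measurable, possibly randomized, set $C\subset[0,\infty)$ with $\mathrm{Prob}_\theta(\theta\in C)\ge1-\epsilon$ for every $\theta\ge0$. Let $|C|$ be its Lebesgue measure. Ghosh and Pratt [7] observed that
$$E_{\theta_0}|C|=\int_0^\infty \mathrm{Prob}_{\theta_0}(\theta\in C)\,d\theta .\tag{2}$$
This is minimized by testing each $\theta$ with the level $\epsilon$ test that is most powerful against $\theta_0$. Call the minimum $\Pi(\theta_0)$, and define the *efficiency* of the credible interval by
$$\mathrm{eff}=\Pi(\theta_0)/E_{\theta_0}|I| .$$
Then $1-\mathrm{eff}$ is the largest fraction of the expected length that can be saved at $\theta_0$.

Pratt made this comparison for an unrestricted normal mean. Related benchmarks have been used in Gaussian regression [8], and minimax expected length has been studied for restricted location parameters [9]. For a Poisson count there are optimality results within a restricted class of intervals [10], and numerical comparisons [11]. We know of no earlier efficiency bound that is uniform over marked experiments.

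Let $w(p)=\max\{0,\ln(p/\epsilon)\}/\Lambda$, and let $\xi,\xi'$ be independent uniform variables on $(0,1)$, independent of the data. Two constants will recur:
$$c_1=Ew(\xi)=1-\frac{1-\epsilon}{\Lambda},\qquad c_2=Ew(\xi\xi')=1+\epsilon-\frac{2(1-\epsilon)}{\Lambda}.$$

## IV. Efficiency Without Marks

### A. The Continuous Example

For every $\theta_0\ge0$ and $0<\epsilon<1$,
$$\mathrm{eff}\ge c_1.\tag{3}$$
The reason is that the posterior tails and the best $p$-values are built from the same log-concave function of $\theta$. We do not claim that (3) is sharp for normal errors.

### B. The Poisson Example

For every $b\ge0$, $\theta_0\ge0$ and $0<\epsilon<1$,
$$\mathrm{eff}\ge c_2 .\tag{4}$$
The additional loss is due to discreteness, and it does occur. As $\epsilon\to0$,
$$\inf_{b,\theta_0}\mathrm{eff}=1-\frac{2+o(1)}{\Lambda}.\tag{5}$$

## V. Efficiency With Partial Separation

With marks, the most powerful tests order the outcomes differently for different $\theta$, and the argument behind (3) and (4) is not available.

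### A. The Credible Intervals

Let $e(\epsilon)$ be the infimum of $\mathrm{eff}$ over all $b,g,h$ and all $\theta_0\ge0$. Our first main result is that, as $\epsilon\to0$,
$$e(\epsilon)=1-\frac{\ln\Lambda-\ln\ln\Lambda+\ln\ln\ln\Lambda+O(1)}{2\Lambda}.\tag{6}$$
Thus the credible intervals are asymptotically shortest in the frequentist sense, uniformly over experiments and true signals. No assumption is made about the number of events. The worst loss, however, is of larger order than in (5).

Marks have an effect at ordinary levels too. For every $0<\epsilon<1$ there is a two-channel experiment in which
$$\mathrm{eff}<c_1\quad\text{at }\theta_0=0.\tag{7}$$

The examples for (6) and (7) place most of the signal in a channel with no background. That channel fixes the shape of the posterior. The remaining events make the likelihood ratio fluctuate, and a test can exploit the fluctuations.

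### B. The $CL_s$ Sets

Let $Q_\theta=L(\theta)/L(0)$, taken to be $\infty$ if $L(0)=0$, and let $q$ be its observed value. Put
$$CL_s(\theta)=\frac{\mathrm{Prob}_\theta(Q_\theta<q)+\xi\,\mathrm{Prob}_\theta(Q_\theta=q)}{\mathrm{Prob}_0(Q_\theta<q)+\xi\,\mathrm{Prob}_0(Q_\theta=q)},\qquad C_s=\{\theta:CL_s(\theta)>\epsilon\}.$$
The numerator is uniform under $\theta$, so $C_s$ is a confidence procedure. If no events are seen, its upper limit is $\Lambda$ for every background, as [1] asks. If $g/h$ has a continuous distribution under $h$, then $\xi$ has no effect in the absence of signal.

For any procedure, let
$$\theta_\beta(C)=\inf\{\theta>0:\mathrm{Prob}_0(\theta\notin C)\ge\beta\}.$$
For an upper limit, this is its $\beta$-quantile under background alone. Our second main result holds for every marked experiment, every confidence procedure $C$, and all $0<\epsilon<\beta<1$:
$$E_0|C|\ge c_1E_0|C_s|,\qquad \theta_\beta(C)\ge\frac{\ln(\beta/\epsilon)}{\ln(1/\epsilon)}\,\theta_\beta(C_s).\tag{8}$$
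Both constants are attained when $b=0$.

| Confidence level | Factor for the mean | Factor for the median |
|---|---|---|
| 90% | 0.609 | 0.699 |
| 95% | 0.683 | 0.769 |

The proof rests on a scaling law. If $r_\theta(\beta)$ is the $\beta$-quantile of $CL_s(\theta)$ under background alone, then
$$r_{t\theta}(\beta)\ge r_\theta(\beta)^t,\qquad 0<t\le1.\tag{9}$$

Together, (7) and (8) give, at every level, an experiment with $E_0|C_s|<E_0|I|$. Moreover, the infimum of $E_0|C_s|/E_0|I|$ over marked experiments has the expansion (6). Indeed, this ratio lies between $\mathrm{eff}$ and $\mathrm{eff}/c_1$, and the extremal example for (6) has $\theta_0=0$.

## VI. Concluding Remarks

At high confidence levels the intervals of [1] can be shortened only slightly, and (5) and (6) say by how much. In the extremal example, $CL_s$ realizes the whole fractional saving up to $O(1/\Lambda)$. The agreement between $CL_s$ and the uniform prior therefore survives marks to first order in $E_0$-length, but fails at the next order.

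The absolute constants in our proof of (6) are large. It gives no useful numerical lower bound on $e(0.1)$, whose value remains open. The bounds (8) hold at every level, but only under background alone and with randomized ties. Nuisance parameters are not treated.

## Appendix: Proofs of the Efficiency Theorems

We repeatedly use Chebyshev's association inequality: $E[f_1f_2]\ge Ef_1\,Ef_2$ for non-negative functions of one real variable that are monotone in the same direction.

### A. Continuous and Poisson Examples

**Theorem 1:** *The bounds (3) and (4) hold for all $\theta_0\ge0$, $b\ge0$ and $0<\epsilon<1$. The expansion (5) holds as $\epsilon\to0$.*

Proof: Let $\Phi$ be the standard normal distribution function, and $P_\mu$ the Poisson distribution function with mean $\mu$. Regard the likelihood as a log-concave probability density $f(\theta)$, on the real line in the continuous case and on $[-b,\infty)$ in the Poisson case. Its upper tail $F(\theta)$ is $\Phi(x-\theta)$ or $P_{b+\theta}(n)$. Both $F$ and $G=1-F$ are log-concave.

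Define $A$ and $B$ by
$$F(\theta_0+A)=\epsilon F(\theta_0),\qquad G(\theta_0-B)=\epsilon G(\theta_0),$$
and put $B^*=\min(B,\theta_0)$. If $\theta_0=0$, put $B^*=0$ and ignore the left side. The interval $[\theta_0-B^*,\theta_0+A]$ omits at most a fraction $\epsilon$ of the posterior mass on each side of $\theta_0$. Hence
$$|I|\le A+B^*.$$
By monotone likelihood ratio, $A$ is nondecreasing and $B^*$ is nonincreasing in the observation.

Let $p(\theta)=F(\theta)$ in the continuous case, and $p(\theta)=F(\theta)-(1-\xi)f(\theta)$ in the Poisson case. Then $p(\theta_0)$ is uniform. The optimal set in (2) contains $\theta>\theta_0$ when $p(\theta)>\epsilon$, and contains $0\le\theta<\theta_0$ when $1-p(\theta)>\epsilon$. For $0\le t\le1$, log-concavity gives
$$F(\theta_0+tA)\ge\epsilon^tF(\theta_0),\qquad G(\theta_0-tB)\ge\epsilon^tG(\theta_0).$$

The ratio $(1-p)/G$ is nonincreasing in $\theta$, because $f/G$ is. So the left part of the optimal set has length at least $B^*w(1-p(\theta_0))$. By association, its mean length is at least $c_1EB^*$.

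In the continuous case the right part has length at least $A\,w(F(\theta_0))$, with mean at least $c_1EA$. In the Poisson case $p\ge\xi F$, so the right part has length at least $A\,w(\xi F(\theta_0))$. Since $F(\theta_0)$ is stochastically larger than uniform, the mean is at least $c_2EA$. As $c_2\le c_1$, this proves (3) and (4).

For (5), fix $b>0$ and take $\theta_0=0$. The optimal set is an interval from $0$ to some $a\le A$. For fixed $n$ and $\xi$, as $\theta\to\infty$,
$$F(\theta)\sim f(\theta),\qquad p(\theta)\sim\xi f(\theta),\qquad f(\theta+s)/f(\theta)\to e^{-s}.$$
Also $I=[0,A]$ for small $\epsilon$. Hence $|I|-a\to-\ln[\xi P_b(n)]$ as $\epsilon\to0$. Since $u\ge A$ and $\ell\le n$, we always have $|I|-a\ge-n$. Fatou's lemma gives
$$\liminf_{\epsilon\to0}\,[E_0|I|-\Pi(0)]\ge1-E_0\ln P_b(n).$$

The posterior is a mixture of gamma laws of shape at most $n+1$. Chernoff's bound gives $(1-\delta)A\le\Lambda+(n+1)\ln(1/\delta)$ for every $0<\delta<1$, so $\limsup E_0|I|/\Lambda\le1$. Finally, $P_b(n)$ tends in law to a uniform variable as $b\to\infty$, so $\liminf_{b\to\infty}[-E_0\ln P_b(n)]\ge1$. Together with (4), this proves (5). ◇

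### B. Marked Events: The Lower Bound

Write
$$\lambda=\ln\Lambda,\qquad J=\ln\lambda,\qquad \sigma_0=(\Lambda J/\lambda)^{1/2}.$$
Then (6) says that $\Lambda[1-e(\epsilon)]=\ln\sigma_0+O(1)$. In Theorems 2 and 3, $\Lambda$ exceeds an absolute constant, and all constants implied by $O(\cdot)$ are absolute.

**Theorem 2:** *For every marked experiment and every $\theta_0\ge0$, $\mathrm{eff}\ge1-[\ln\sigma_0+O(1)]/\Lambda$.*

Proof: All expectations are under $\theta_0$. Let $\nu$ be the intensity measure, and let $\rho=g/(bh+\theta_0g)$, which is defined $\nu$-almost everywhere. Then $\int\rho\,d\nu\le1$. If $\theta_0>0$, equality holds and $\rho\le1/\theta_0$.

We treat the two sides of $\theta_0$ separately. With $\rho_i=\rho(x_i)$, put
$$X(\tau)=\ln\frac{L(\theta_0)}{L(\theta_0\pm\tau)}=\pm\tau-\sum_i\ln(1\pm\tau\rho_i),\qquad0\le\tau<T.$$
Here $T=\infty$ on the right and $T=\theta_0$ on the left. The left side is absent if $\theta_0=0$. Let $y=|\ln(1\pm\tau\rho)|$, and put
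$$D(\tau)=EX(\tau),\qquad V(\tau)=\mathrm{Var}\,X(\tau)=\int y^2d\nu .$$
Both $X$ and $D$ are convex and vanish at $0$. Also $D(\tau)>0$ for $\tau>0$. Define
$$U=\sup\{\tau<T:X(\tau)\le\Lambda\},\quad m=\sup\{\tau<T:D(\tau)\le\Lambda\},\quad W=\min(U,3m).$$
Chebyshev's variance inequality gives
$$\mathrm{Prob}(\tau\text{ lies strictly between }U\text{ and }m)\le V(\tau)/[D(\tau)-\Lambda]^2.\tag{10}$$

If $U<T$, then $X(\tau)\le\Lambda\tau/U$ for $\tau\le U$, and the reverse holds for $\tau\ge U$. Therefore
$$\int_0^Ue^{-X}d\tau\ge(1-\epsilon)U/\Lambda,\qquad\int_U^Te^{-X}d\tau\le\epsilon U/\Lambda .$$
So at most a fraction $\epsilon$ of the posterior mass on each side lies beyond $U$, and
$$|I|\le U_{\rm left}+U_{\rm right}.\tag{11}$$
It remains to compare a confidence procedure with $U$ on each side.

**Lemma:** *Fix a side. Suppose that the numbers $\sigma\in[\Lambda^{1/4},\Lambda^{3/4}]$ and $\gamma\ge0$ satisfy the following conditions.*

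*(i) $E(U-W)=O(m/\Lambda)$ and $E|W-m|=O(m\sigma/\Lambda)$.*

*(ii) Outside an event of probability $O(1/\lambda)$, $X(sW)\le s\Lambda-s(1-s)\gamma$ for all $0\le s<1$.*

*Then the part of any confidence procedure $C$ on this side has expected length at least*
$$\left[1-\frac{\ln\sigma}{\Lambda+\gamma/2}-O(1/\Lambda)\right]EU .$$

To prove this, let $\chi(\tau)$ indicate that $\theta_0\pm\tau\notin C$. Coverage implies $E[\chi(\tau)e^{\Lambda-X(\tau)}]\le1$. Put
$$R=\Lambda/\sigma,\qquad\omega(\tau)=\sigma^{-1}e^{-R|\tau/m-1|},$$
so that $\int\omega\,d\tau\le2m/\Lambda$. Since $\chi\le\chi\omega e^{\Lambda-X}+\mathbf 1\{\omega e^{\Lambda-X}<1\}$,
$$E\int_0^W\chi\,d\tau\le\frac{2m}{\Lambda}+E\big|\{\tau<W:\Lambda-X(\tau)<-\ln\omega(\tau)\}\big|.\tag{12}$$

Let $Z=\ln\sigma+R|W/m-1|$. If $\tau=sW$ belongs to the set in (12), then
$$\Lambda-X(sW)<Z+3R(1-s).$$
Convexity gives $X(sW)\le s\Lambda$ for every outcome. Thus $1-s<Z/(\Lambda-3R)$, and this is at most $1/2$ because $Z\le\ln\sigma+2R$. When the inequality in (ii) holds, we may therefore improve the bound to $1-s<Z/(\Lambda+\gamma/2-3R)$.

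By (i) and $W\le3m$, we have $E[WZ]\le m\ln\sigma+O(m)$. The exceptional event in (ii) contributes only $O(m)$ to $E[WZ]$, because $\ln\sigma\le\lambda$. Since $R/\Lambda=1/\sigma$, the right side of (12) is at most
$$m\left[\frac{\ln\sigma}{\Lambda+\gamma/2}+O(1/\Lambda)\right].$$
The lemma follows from $E(U-W)=O(m/\Lambda)$ and $m\le[1+O(\sigma/\Lambda)]EU$.

*The left side.* Here
$$D(\tau)=\sum_{j\ge2}\frac{\tau^j}{j}\int\rho^jd\nu,\qquad \tau D'(\tau)=\int(e^y-2+e^{-y})\,d\nu\ge V(\tau).$$
Convexity also gives $\tau D'\ge D$. Integrate (10) against $d\tau/\tau$ and substitute $z=D(\tau)$:
$$E|\ln(U/m)|\le\int_0^\infty\min\{z^{-1},(z-\Lambda)^{-2}\}\,dz=O(\Lambda^{-1/2}).$$
Hence $E|W-m|=O(m\Lambda^{-1/2})$.

For $3m\le\tau<T$ we have $D(\tau)\ge\Lambda\tau^2/m^2$. So (10) gives
$$E(U-W)\le\int_{3m<\tau<T}\frac{4\tau D'}{D^2}\,d\tau\le\frac{4m}{\sqrt\Lambda}\int_\Lambda^\infty z^{-3/2}dz=\frac{8m}\Lambda .$$
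Thus (i) holds with $\sigma=\sqrt\Lambda$.

The power series of $X$ has linear coefficient $S=\sum_i\rho_i-1$, and all its later coefficients are non-negative. Hence
$$X(sW)\le sWS+s^2(\Lambda-WS)=s\Lambda-s(1-s)(\Lambda-WS).$$
Now $ES=0$ and $m^2\mathrm{Var}\,S=m^2\int\rho^2d\nu\le2\Lambda$. So $WS\le\Lambda/2$ except with probability $O(1/\Lambda)$, and (ii) holds with $\gamma=\Lambda/2$.

By the lemma, the fractional loss on the left is at most $[2\lambda/5+O(1)]/\Lambda$. This suffices, since $\ln\sigma_0\sim\lambda/2$.

*The right side.* With $a=1-\int\rho\,d\nu\ge0$,
$$D(\tau)=a\tau+\int(e^y-1-y)\,d\nu,$$
$$-\ln Ee^{-X(\tau)/2}=\frac{a\tau}2+\frac12\int(e^{y/2}-1)^2d\nu\ge\frac{D(\tau)}4 .$$
The last inequality follows by comparing power series in $y\ge0$. Since $D(\tau)\ge\Lambda\tau/m$ for $\tau\ge m$,
$$E(U-W)\le\int_{3m}^\infty e^{\Lambda/2-\Lambda\tau/(4m)}d\tau\le4m/\Lambda.$$
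For $\tau\le3m$ we have $V(\tau)\le9V(m)$ and $|D(\tau)-\Lambda|\ge\Lambda|\tau/m-1|$. Integrating (10) gives
$$E|W-m|\le12m\sqrt{V(m)}/\Lambda.\tag{13}$$

We next show that a large variance forces a large curvature. Let
$$\psi(z)=\ln(1+z)-\frac z{1+z}=z^2\int_0^1\frac{t\,dt}{(1+tz)^2},\qquad \hat K=\sum_i\psi(m\rho_i),\qquad K=E\hat K.$$
From now on $y=\ln(1+m\rho)$. Then $\psi(m\rho)=y-1+e^{-y}$, which lies between $y^2/(y+2)$ and $\min(y,y^2/2)$. Since $D(m)=\Lambda$,
$$K\le\Lambda,\qquad\mathrm{Var}\,\hat K\le V(m)\le2\Lambda.$$
For $y\le2J$ we have $y^2\le(2J+2)\psi(m\rho)$. For $y>2J$ and large $\Lambda$ we have $y^2\le(e^y-1-y)/\lambda$. Therefore
$$V(m)\le(2J+2)K+\Lambda/\lambda=O(\kappa\sigma_0^2),\qquad\kappa=\max(1,K\lambda/\Lambda)\le\lambda .$$
By (13), condition (i) holds with $\sigma=\sigma_0\sqrt\kappa$. If $\kappa=1$, the lemma with $\gamma=0$ gives the required bound.

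Suppose that $\kappa>1$. Since $\psi(z)$ increases and $\psi(z)/z^2$ decreases, for $\tau\le3m$,
$$\frac d{d\tau}\frac{X(\tau)}\tau=\frac1{\tau^2}\sum_i\psi(\tau\rho_i)\ge\frac{\hat K}{9m^2}.$$
Integrating from $sW$ to $W$ gives
$$X(sW)\le s\Lambda-s(1-s)W^2\hat K/(9m^2).$$
The event $W<m/2$ has probability $O(\Lambda^{-1/2})$ by (13). The event $\hat K<K/2$ has probability at most $8\Lambda/K^2\le8\lambda^2/\Lambda$. So (ii) holds with $\gamma=K/72$.

By the lemma, $\Lambda$ times the fractional loss is at most
$$\frac{\ln\sigma_0+\frac12\ln\kappa}{1+\kappa/(144\lambda)}+O(1)\le\ln\sigma_0+\frac12\ln\kappa-\frac{\kappa}{580}+O(1).$$
Here we used $\kappa\le\lambda$ and $\ln\sigma_0\ge\lambda/4$. The function $\frac12\ln\kappa-\kappa/580$ is bounded above. Adding the two sides and using (11) completes the proof. ◇

### C. Marked Events: Two Examples

**Theorem 3:** *For each sufficiently small $\epsilon$ there is a marked experiment with $\mathrm{eff}\le1-[\ln\sigma_0-O(1)]/\Lambda$ at $\theta_0=0$. Hence (6) holds.*

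Proof: Let $b=\Lambda/(\lambda J)$, so that $J^2b=\sigma_0^2$. Let the background marks $x$ be uniform on $[0,J]$. On this interval choose $g$ so that
$$\rho(x)=\frac{g(x)}{bh(x)}=\frac{e^x-1}{\Lambda}.$$
This uses a fraction at most $b\lambda/\Lambda=1/J$ of the signal. Put the rest in a separate *clean* channel with no background. When the clean channel is empty,
$$X(\theta)=-\ln Q_\theta=\theta-Y(\theta),\qquad Y(\theta)=\sum_i\ln(1+\theta\rho_i).$$

Let $\Lambda/2\le\theta\le2\Lambda$. The map $x\mapsto\ln[1+\theta\rho(x)]$ vanishes at $0$ and has derivative in $[1/2,2]$. Under background alone, the summands of $Y(\theta)$ therefore have intensity at least $b/(2J)$ on $[0,J/2]$. So $Y(\theta)$ contains, as an independent component, a sum of $N$ uniform variables on $[0,J/2]$, where $N$ is Poisson with mean $b/4$.

Given $N\ge2$, Fourier inversion bounds the density of this sum by
$$\frac2{\pi J}\int_{-\infty}^\infty\left|\frac{\sin z}{z}\right|^Ndz=O\!\left(\frac1{J\sqrt N}\right).$$
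Also $\mathrm{Prob}(N<b/8)=O(1/b)$. Thus $X(\theta)$ falls in any given unit interval with probability $O(1/\sigma_0)$. Summing over unit intervals gives
$$E_0[e^{-X(\theta)}\mathbf 1\{X(\theta)>t\}]=O(e^{-t}/\sigma_0).$$
This is at most $\epsilon$ for $t=\Lambda-\ln\sigma_0+c$, where $c$ is a suitable absolute constant.

Define $C$ as follows. If there is a clean event, exclude nothing. Otherwise exclude $\theta\le2\Lambda$ when $X(\theta)>t$, and exclude $\theta>2\Lambda$ when $X(\theta)>\Lambda$. This is a confidence procedure:

- For $\theta<\Lambda/2$ there is no exclusion, since $X(\theta)\le\theta<t$.
- For $\Lambda/2\le\theta\le2\Lambda$ the exclusion probability under $\theta$ is the expectation just bounded.
- For $\theta>2\Lambda$ exclusion requires $Q_\theta<\epsilon$, which has probability at most $\epsilon$ under $\theta$.

Now work under background alone. With $U$ as in Theorem 2, both $|C|$ and $|I|$ are at most $U$.

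Suppose first that $n\le2b$. Then $\sum\rho_i\le2/J\le1/2$, so $1/2\le X'\le1$. Consequently $I=[0,u]$, and $C=[0,z]$ with $X(z)=t$. Moreover,
$$\epsilon=\frac{\int_u^\infty e^{-X}d\theta}{\int_0^\infty e^{-X}d\theta}\ge\frac12e^{-X(u)}.$$
Since $X'\le1$, it follows that
$$|I|-|C|\ge\Lambda-\ln2-t=\ln\sigma_0-O(1).$$
Also $U\le2\Lambda$, and hence $U=\Lambda+Y(U)\le\Lambda+2Y(\Lambda)\le\Lambda(1+4/\lambda)$.

For general $n$ we have $\Lambda\le U\le\Lambda+nJ+n\ln(U/\Lambda)$. Since $\ln z\le\sqrt z$, this gives $U\le2\Lambda+2nJ+n^2/\Lambda$. As $\mathrm{Prob}_0(n>2b)\le e^{-b/3}$, the Cauchy-Schwarz inequality shows that $E_0[U\mathbf 1\{n>2b\}]=o(1)$.

Therefore $E_0|I|-E_0|C|\ge\ln\sigma_0-O(1)$, while $E_0|I|\le\Lambda[1+O(1/\lambda)]$. The theorem follows because $\ln\sigma_0\le\lambda$. ◇

**Theorem 4:** *For every $0<\epsilon<1$ there is a two-channel experiment satisfying (7).*

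Proof: Put a fraction $1-\eta$ of the signal in a clean channel. Put the rest in a channel with background $b=\Lambda/2$ and count $n$. Let
$$p=(1-\xi)P_b(n-1)+\xi P_b(n).$$
This is uniform when $\theta=0$ and stochastically larger when $\theta>0$.

Exclude $\theta$ only when the clean channel is empty. In that case exclude $\theta\le\Lambda/2$ if $p\le\epsilon e^\theta$, and exclude $\theta>\Lambda/2$ if $p\le\epsilon e^{(1-\eta)\theta}$.

In the first range $\epsilon e^\theta\le e^{-b}$, so exclusion forces $n=0$ and has probability exactly $\epsilon$ under $\theta$. In the second range it has probability at most $\epsilon$, because the channels are independent. By (2), as $\eta\to0$,
$$E_0|C|=\frac{c_1\Lambda}{1-\eta}-\epsilon\int_0^{\Lambda/2}\big(e^\theta-e^{(1-\eta)\theta}\big)d\theta=c_1\Lambda(1+\eta)-\delta\eta+o(\eta),$$
where $\delta=\epsilon\int_0^{\Lambda/2}\theta e^\theta d\theta>0$.

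Under background alone, the posterior is proportional to $e^{-\theta}(1+\eta\theta/b)^n$. It is the law of a unit exponential variable plus an independent variable, so $|I|\ge\Lambda$. For fixed $n$ and small $\eta$ the posterior density is decreasing, with upper tail $e^{-u}[1+n\eta u/b+O(\eta^2)]$. Hence $(|I|-\Lambda)/\eta\to n\Lambda/b$. Fatou's lemma gives $E_0|I|\ge\Lambda(1+\eta)-o(\eta)$, and (7) follows for small $\eta$. ◇

### D. The $CL_s$ Sets

For $0<\beta<1$, let $\alpha_\theta(\beta)$ be the minimum of $E_\theta\varphi$ over tests $0\le\varphi\le1$ with $E_0\varphi=\beta$. It is convex in $\beta$ and at most $\beta$. Hence $\alpha_\theta(\beta)/\beta$ is continuous and nondecreasing in $\beta$.

Under background alone, the denominator $p$ of $CL_s(\theta)$ is uniform. By the Neyman-Pearson lemma, $CL_s(\theta)=\alpha_\theta(p)/p$. Therefore
$$r_\theta(\beta)=\alpha_\theta(\beta)/\beta .$$

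**Theorem 5:** *In every marked experiment, and for every $0<\beta<1$, the function $\theta^{-1}\ln r_\theta(\beta)$ is nonincreasing in $\theta>0$. Equivalently, (9) holds.*

This has the form of the increasing failure rate average property of shock models [12], although here the test changes with $\theta$. Inequality (16) below resembles Wu's entropy inequality for Poisson processes [13], but it concerns a conditioned process. Neither result is used.

Proof: Fix $\theta$, and take $\nu$ and $\rho$ as in Theorem 2 with $\theta_0=0$. Let $y=\ln(1+\theta\rho)$ and $Y=\sum_iy(x_i)$, so that $Q_\theta=e^{Y-\theta}$.

An optimal test vanishes when $L(0)=0$. Otherwise it is a function $\varphi(Y)$ that equals $1$ below a finite threshold and $0$ above it. Keep this test fixed, and put
$$H(\tau)=E_\tau\varphi=e^{-\tau}E_0\Big[\varphi(Y)\prod_i(1+\tau\rho_i)\Big],\qquad M_s(z)=E_0[e^{sY}\varphi(Y+z)].$$
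The function $e^\tau H(\tau)$ is an everywhere convergent power series. Also $M_0(0)=\beta$ and $M_1(0)=e^\theta H(\theta)$.

Mecke's formula [14] states that, for non-negative $f_1$ and $f_2$,
$$E_0\Big[f_1(Y)\sum_if_2(x_i)\Big]=\int f_2(x)\,E_0f_1(Y+y(x))\,d\nu(x).$$
Applying it twice gives
$$\frac{\theta H'(\theta)}{H(\theta)}=-\theta+\int(e^y-1)\frac{M_1(y)}{M_1(0)}\,d\nu,\tag{14}$$
$$\frac d{ds}\ln M_s(0)=\int ye^{sy}\frac{M_s(y)}{M_s(0)}\,d\nu.\tag{15}$$

For $z>0$ we have $\varphi(Y+z)=\varphi(Y+z)\varphi(Y)$. So $M_s(z)/M_s(0)$ is the mean of $\varphi(Y+z)$ under the background law reweighted by $e^{sY}\varphi(Y)$. Its derivative in $s$ is the covariance of $Y$ with a nonincreasing function of $Y$, and is therefore non-positive.

We may thus bound the ratio in (15) from below by its value at $s=1$. Integrating over $0\le s\le1$ and comparing with (14) gives
$$\ln\frac{H(\theta)}\beta\ge\frac{\theta H'(\theta)}{H(\theta)}.\tag{16}$$
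This says that $\tau^{-1}\ln[H(\tau)/\beta]$ has non-positive derivative at $\tau=\theta$.

Now $\alpha_\tau(\beta)\le H(\tau)$, with equality at $\theta$. So the upper right derivative of $\tau^{-1}\ln r_\tau(\beta)$ is non-positive at every $\theta>0$. This function is continuous, because $\alpha_\tau(\beta)\ge\beta e^{-\tau}$ and the laws at $\tau$ and $\theta$ are within $|\tau-\theta|$ in total variation. It is therefore nonincreasing. ◇

**Theorem 6:** *The bounds (8) hold for every marked experiment, every confidence procedure, and all $0<\epsilon<\beta<1$. Equality is attained when $b=0$.*

Proof: By Theorem 5 and $r_\theta(\beta)\le1$, the set $\{\theta>0:r_\theta(\beta)>\epsilon\}$ is an interval starting at $0$. Its length is $\theta_\beta(C_s)$, which is nondecreasing in $\beta$. By Fubini's theorem,
$$E_0|C_s|=\int_0^1\theta_\beta(C_s)\,d\beta.$$

Let $\beta>\epsilon$, $t=w(\beta)$ and $0<\theta<t\,\theta_\beta(C_s)$. By (9),
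$$\alpha_\theta(\beta)\ge\beta\,r_{\theta/t}(\beta)^t>\beta\epsilon^t=\epsilon .$$
So no confidence procedure can exclude this $\theta$ with background probability $\beta$ or more. This proves the second bound in (8).

For the first bound, (2) and association give
$$E_0|C|=\int_0^1\big|\{\theta:\mathrm{Prob}_0(\theta\notin C)<\beta\}\big|\,d\beta\ge\int_0^1w(\beta)\,\theta_\beta(C_s)\,d\beta\ge c_1E_0|C_s|.$$

If $b=0$, then $\theta_\beta(C_s)=\Lambda$ for every $\beta$. The procedure that excludes $\theta$ when $n=0$ and $\xi\le\epsilon e^\theta$ attains both bounds. ◇
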